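# APPROXIMATELY ATTAINABLE TEMPERATURES FOR THE TWO-DIMENSIONAL STATIONARY BOUSSINESQ SYSTEM WITH BOREL MEASURE CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary Boussinesq system in a bounded, simply connected planar $C^2$-domain with homogeneous Dirichlet conditions, driven only by a measure-valued force and a measure-valued heat source. When the force is unrestricted in size and location, we determine the $L^2$-closure of the temperatures produced by a given heat source. It is described by one heat flux inequality on almost every closed isotherm. Under the same assumption, we obtain a duality formula for the least heating that approximately maintains a temperature, show that two point sources in arbitrary positions generate a dense set of temperatures, and identify the limit of the tracking problem when the target temperature and the price of heating grow proportionally. For arbitrary control regions, no flow raises the temperature due to a nonnegative source of unit mass by more than $(\log 2)/(\pi\kappa)$ above its conductive value, where $\kappa$ is the conductivity. This constant is sharp for unrestricted forces.

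**Mathematics Subject Classification.** 49J20, 49J45, 35B27, 35Q35.

*Keywords and phrases:* Boussinesq system, Borel measures, attainable set, isotherms, relaxation, Grötzsch modulus.

## 1. Introduction

A fluid can be kept at a desired temperature by heating it and by stirring it. If the heat source is a measure, its norm is the total power of the heaters and coolers. Stirring supplies no heat, but it changes where the heat goes. One may therefore ask which steady temperatures a given heat source can produce with the help of a force, and how much heating the force can save.

Following the work of Casas and Kunisch [8] on the Navier–Stokes equations, Peralta [13] introduced a model that has both kinds of measure controls, and derived existence results and optimality conditions for it. In the absence of fixed sources, his problem is

$$\min_{(\boldsymbol\mu,\vartheta)\in \boldsymbol M(\omega_{\rm f})\times M(\omega_{\rm t})}J(\boldsymbol u,\theta,\boldsymbol\mu,\vartheta),\tag{1.1}$$

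where the state solves

$$\begin{cases}-\nu\Delta\boldsymbol u+(\boldsymbol u\cdot\nabla)\boldsymbol u+\nabla P=\theta\boldsymbol g+\boldsymbol\mu,\quad \operatorname{div}\boldsymbol u=0&\text{in }\Omega,\\ -\kappa\Delta\theta+\boldsymbol u\cdot\nabla\theta=\vartheta&\text{in }\Omega,\\ \boldsymbol u=0,\quad\theta=0&\text{on }\Gamma,\end{cases}\tag{1.2}$$

and

$$J(\boldsymbol u,\theta,\boldsymbol\mu,\vartheta)=\tfrac12\|\boldsymbol u-\boldsymbol u_d\|^2+\tfrac12\|\theta-\theta_d\|^2+\alpha\|\boldsymbol\mu\|_{M}+\beta\|\vartheta\|_{M}.\tag{1.3}$$

Throughout, $\Omega\subset\mathbb R^2$ is a bounded, *simply connected* domain with $C^2$ boundary $\Gamma$, the constants $\nu,\kappa,\alpha,\beta$ are positive, $\boldsymbol g$ is bounded, and $\boldsymbol u_d,\theta_d$ are square integrable. The regions $\omega_{\rm f},\omega_{\rm t}$ are relatively closed in $\Omega$, and $M(\omega)=C_0(\omega)'$ is viewed as the space of finite measures on $\Omega$ concentrated on $\omega$. We write $\|\cdot\|$ for the $L^2$-norm and $\|\cdot\|_M$ for the total variation norm, summed over components in the vector case.

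One restriction on the temperature is classical; see for instance [11, 18]. Let $\gamma$ be a regular closed isotherm of a smooth solution. Put $\sigma_\gamma=1$ if $\theta$ increases towards the interior of $\gamma$, and $\sigma_\gamma=-1$ otherwise. An incompressible flow carries no net heat across $\gamma$, so

$$\kappa\int_\gamma|\nabla\theta|\,\mathrm d\mathcal H^1=\sigma_\gamma\,\vartheta(\operatorname{int}\gamma).\tag{1.4}$$

Our main result, Theorem 3.4, says that for $\omega_{\rm f}=\Omega$ the only restriction that survives in $L^2$-limits is (1.4) with $\le$ in place of equality. It covers every finite measure $\vartheta$ and assumes no smoothness of the temperature. The inequality must be imposed on each closed isotherm separately, and its sum over a level set is not sufficient (Remark 3.6). We also prove the following.

* For arbitrary control regions and $\vartheta\ge0$, every weak solution of (1.2) satisfies
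$$\theta\le\theta_0+\frac{\log2}{\pi\kappa}\|\vartheta\|_M\quad\text{a.e. in }\Omega,$$
where $\theta_0$ is the temperature of the fluid at rest. For $\omega_{\rm f}=\Omega$ the constant is sharp. In fact, we compute the pointwise supremum of the Green function over all smooth, compactly supported incompressible flows (Theorem 3.7).
* For $\omega_{\rm f}=\Omega$, the least heating that approximately maintains a temperature is given by a duality formula (Theorem 4.1). For $C^2$ temperatures with finitely many critical points, all in $\omega_{\rm t}$, it is explicit and is achieved by Dirac measures at those points (Theorem 4.2).
* For $\omega_{\rm f}=\Omega$, two point sources suffice to approximate every temperature in $L^2(\Omega)$ (Corollary 4.3). Moreover, when $\theta_d$ and $\beta$ are multiplied by a large factor, (1.1) converges after rescaling to a problem for the temperature alone, with the least heating as penalty (Theorem 4.4).

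The approximation results come with no estimate of the force they require.

Earlier work on steady stirring concerns mostly norms of the temperature. Bounds from $L^p$ to $L^\infty$ that are uniform in the flow are proved in [3]. Iyer, Novikov, Ryzhik and Zlatoš [11] showed that stirring can increase the maximal temperature of a uniformly heated, simply connected planar domain unless it is a disc. Optimal cooling under constraints on the velocity is studied in [5, 15, 17]. We are not aware of an earlier description of the attainable temperatures in the plane, or of the sharp pointwise bound.

Several of our tools are known. The uniform continuity argument of Lemma 2.1 goes back to Lebesgue, and related versions for rough coefficients appear in [7, 14]. Lemma 3.2 is the enhancement of diffusion by shear flows [9], combined with the lamination formula of [12]. The decomposition into monotone functions is taken from [4, 6].

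The main difficulty is that the velocities are not bounded in any norm. The convective term must therefore cancel exactly, which requires test functions that are locally functions of the approximating temperatures. We construct them by proving that these temperatures converge uniformly on almost every isotherm of the limit. For the converse, a separation argument yields an effective heat flux, which is then realized by fine shear flows. Singular sources are treated by minimizing the Dirichlet functional over flattenings of the given temperature.

Section 2 treats the heat equation and the level curves of Sobolev functions. The characterization and the pointwise bound are proved in Section 3, and the applications to control follow in Section 4.

## 2. Analysis of the heat equation

Functions in $H^1_0(\Omega)$ are extended by zero to $\mathbb R^2$. We denote by $\Lambda$ the rotation by $\pi/2$, and put $\nabla^\perp=\Lambda\nabla$ and $T_kt=\max\{-k,\min\{t,k\}\}$. Let $\mathcal T$ be the set of $\theta\in L^2(\Omega)$ with $T_k\theta\in H_0^1(\Omega)$ for all $k>0$. For such $\theta$, the gradient is defined by $\nabla\theta=\nabla T_k\theta$ on $\{|\theta|<k\}$.

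### 2.1. Preliminaries

Fix $p,q\in(4/3,2)$. As in [13], weak solutions of (1.2) have $\theta\in W_0^{1,q}(\Omega)$ and $\boldsymbol u\in\boldsymbol V^p$, the space of solenoidal fields in $\boldsymbol W_0^{1,p}(\Omega)$. The space $\mathcal V$ of smooth, compactly supported solenoidal fields is dense in $\boldsymbol V^p$.

For $\boldsymbol u\in\boldsymbol V^p$ and $f\in L^2(\Omega)$, the Lax–Milgram lemma gives a unique $z_{\boldsymbol u,f}\in H_0^1(\Omega)$ solving $-\kappa\Delta z-\boldsymbol u\cdot\nabla z=f$. Since $\boldsymbol u\in \boldsymbol L^4(\Omega)$, elliptic regularity gives first $z\in W^{2,4/3}(\Omega)\subset W^{1,4}(\Omega)$ and then $z\in H^2(\Omega)$. For $\vartheta\in M(\Omega)$, define $S_{\boldsymbol u}\vartheta\in L^2(\Omega)$ by

$$\int_\Omega f\,S_{\boldsymbol u}\vartheta\,\mathrm dx=\int_\Omega z_{\boldsymbol u,f}\,\mathrm d\vartheta\qquad\forall f\in L^2(\Omega).\tag{2.1}$$

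Testing with $z_{\boldsymbol u,f}$ shows that every weak solution of (1.2) satisfies $\theta=S_{\boldsymbol u}\vartheta$. For $\boldsymbol u\in\mathcal V$, the function $S_{\boldsymbol u}\vartheta$ is the usual weak solution [16], and it belongs to $C^1(\bar\Omega)$ if $\vartheta\in C_c^\infty(\Omega)$. Our object of study is

$$\mathcal R(\vartheta)=\text{the closure of }\{S_{\boldsymbol u}\vartheta:\boldsymbol u\in\mathcal V\}\text{ in }L^2(\Omega).$$

By a *regularization* of $\vartheta$ we mean a sequence $\vartheta_n=\vartheta_n^+-\vartheta_n^-$ with $0\le\vartheta_n^\pm\in C_c^\infty(\Omega)$, $\vartheta_n^\pm\overset*\rightharpoonup\vartheta^\pm$ and $\|\vartheta_n^\pm\|_M\le\|\vartheta^\pm\|_M$.

**Lemma 2.1.** *Let $\vartheta\in M(\Omega)$.*

*(i) If $\vartheta_n\overset*\rightharpoonup\vartheta$, then $\sup_{\boldsymbol u\in\boldsymbol V^p}\|S_{\boldsymbol u}\vartheta_n-S_{\boldsymbol u}\vartheta\|\to0$. In particular, $\mathcal R(\vartheta_n)\to\mathcal R(\vartheta)$ in the Hausdorff distance.*

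*(ii) The set $\mathcal R(\vartheta)$ is compact in $L^2(\Omega)$ and contains $S_{\boldsymbol u}\vartheta$ for all $\boldsymbol u\in\boldsymbol V^p$. Its elements belong to $\mathcal T$ and satisfy*

$$\kappa\|\nabla T_k\theta\|^2\le k\|\vartheta\|_M.\tag{2.2}$$

*Proof.* By (2.1), part (i) follows if the functions $z=z_{\boldsymbol u,f}$ with $\boldsymbol u\in\boldsymbol V^p$ and $\|f\|\le1$ form a relatively compact subset of $C_0(\Omega)$. Below, $c$ depends only on $\Omega$ and $\kappa$. The energy identity gives $\|\nabla z\|\le c$.

Let $B$ be a disc of radius $r$, let $k\ge\max_{\partial B}z$, and put $w=(z-k)_+\chi_B$ and $A_k=\{w>0\}$. If $B$ meets the connected unbounded set $\mathbb R^2\setminus\Omega$, then so does $\partial B$, and $k\ge0$. Thus $w\in H_0^1(\Omega)$ in all cases. Testing with $w$ gives

$$\kappa\|\nabla w\|^2\le\|w\|\le c|A_k|^{1/2}\|\nabla w\|.$$

Hence $|A_l|\le c(l-k)^{-2}|A_k|^2$ for $l>k$, and Stampacchia's iteration lemma [16] yields $\max_{\bar B}z\le\max_{\partial B}z+cr$. The same holds for $-z$.

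By the Courant–Lebesgue lemma, for each centre and each $\delta\in(0,1)$ there is $r\in(\delta,\sqrt\delta)$ with $\operatorname{osc}_{\partial B}z\le c|\log\delta|^{-1/2}$. The functions $z$ are therefore equicontinuous. As they vanish outside $\Omega$, part (i) follows from the Arzelà–Ascoli theorem.

By (i) and regularization, it suffices to prove (ii) for $\vartheta\in C_c^\infty(\Omega)$. Then $\mathcal R(\vartheta)$ is bounded in $H_0^1(\Omega)$, and testing with $T_k\theta$ gives (2.2). Finally, $S_{\boldsymbol u}\vartheta=z_{-\boldsymbol u,\vartheta}$ is bounded, and

$$\kappa\|\nabla(S_{\boldsymbol u}\vartheta-S_{\boldsymbol v}\vartheta)\|\le\|S_{\boldsymbol u}\vartheta\|_\infty\|\boldsymbol u-\boldsymbol v\|\qquad\forall\boldsymbol v\in\mathcal V.$$

The density of $\mathcal V$ completes the proof. □

**Corollary 2.2.** *The temperature of every weak solution of (1.2) belongs to $\mathcal R(\vartheta)$. If $\omega_{\rm f}=\Omega$, these temperatures form a dense subset of $\mathcal R(\vartheta)$ as $\boldsymbol\mu$ varies.*

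*Proof.* The first claim is part of Lemma 2.1. For $\boldsymbol u\in\mathcal V$, the pair $(\boldsymbol u,S_{\boldsymbol u}\vartheta)$ solves (1.2) with $P=0$ and

$$\boldsymbol\mu=-\nu\Delta\boldsymbol u+(\boldsymbol u\cdot\nabla)\boldsymbol u-(S_{\boldsymbol u}\vartheta)\boldsymbol g\in\boldsymbol L^2(\Omega).\tag{2.3}$$

This proves the second claim. □

### 2.2. Level curves of Sobolev functions

**Definition 2.3.** *A function $\zeta$* follows *$\theta$ if $\nabla\zeta=\lambda\nabla\theta$ a.e. for some measurable $\lambda:\Omega\to[0,\infty)$.*

*A* bump *is a bounded nonnegative $b\in H_0^1(\Omega)$ such that, for a.e. $s\in(0,\|b\|_\infty)$, the set $\{b>s\}$ agrees up to a null set with the interior $D_s$ of a rectifiable Jordan curve $\gamma_s$. A* signed bump *is a function $\sigma b$ with $\sigma=\pm1$.*

*A function $v$ is* elementary *if it is a finite sum of signed bumps, each of which follows $v$.*

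The relation of following is transitive. For a bump, the coarea formula ([2], Thm. 3.40) and the description of Jordan domains in Theorem 7 of [1] give

$$\int_\Omega\phi|\nabla b|\,\mathrm dx=\int_0^{\|b\|_\infty}\!\!\int_{\gamma_s}\phi\,\mathrm d\mathcal H^1\mathrm ds\qquad\text{for Borel }\phi\ge0.\tag{2.4}$$

Moreover, for a.e. $s$ and at $\mathcal H^1$-a.e. point of $\gamma_s$, we have $b=s$, and $\nabla b$ is a positive multiple of the inner normal of $D_s$. By (2.4), such statements do not depend on the choice of Borel representatives.

**Lemma 2.4.** *Every $v\in H_0^1(\Omega)$ is the limit in $H_0^1(\Omega)$ of elementary functions $v_N$ with $\nabla v_N=a_N\nabla v$ and $0\le a_N\le1$.*

*Proof.* We use the decomposition theorem of Bianchini and Tonon [4], in the form proved in Section 8 and Appendix A of [6]. It states that every $v\in BV(\mathbb R^2)$ is a countable sum of functions $w_i\in L^2(\mathbb R^2)$ of finite variation such that $|Dv|=\sum_i|Dw_i|$ and, for a.e. $t$, both $\{w_i>t\}$ and its complement are indecomposable. A set of finite positive measure with this last property is, up to a null set, the interior of a rectifiable Jordan curve ([6], Prop. 2.17, and [1], Thm. 7).

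For $v\in H_0^1(\Omega)$, equality of the variations forces $\nabla w_i=c_i\nabla v$, with $c_i\ge0$ and $\sum_ic_i=1$. Each $w_i$ is constant, hence zero, in the exterior of $\Omega$. It is the sum of the signed bumps $\pm\min\{(\pm w_i-l)_+,1\}$, $l=0,1,\dots$. Enumerate all these signed bumps and let $v_N$ be the partial sums. They converge to $v$ in $H_0^1(\Omega)$ by dominated convergence. □

**Lemma 2.5.** *Let $b$ be a bump, and let $v\in H_0^1(\Omega)$ satisfy $\nabla v\cdot\nabla^\perp b=0$ a.e.*

*(i) We have $b\in C_0(\Omega)$. For $s<s'$ outside a null set, $\bar D_{s'}\subset\{b>s\}\subset D_s$ and $\bar D_s\subset\{b\ge s\}$.*

*(ii) There is a function $f$ of locally bounded variation on $(0,\|b\|_\infty)$ such that $v=f(b)$ and $\nabla v=f'(b)\nabla b$ a.e. on $\{\nabla b\ne0\}$.*

*(iii) Let $v_n$ be Lipschitz functions, bounded in $H_0^1(\Omega)\cap L^\infty(\Omega)$, with $v_n\to v$ in $L^2(\Omega)$. Along a subsequence, $v_n\to f(s)$ uniformly on $\gamma_s$ for a.e. $s$.*

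*Proof.* Choose $w_j\in C_c^\infty(\Omega)$ with $\sum_j\|w_j-v\|_{H^1}<\infty$, and let $\partial_\tau$ denote the tangential derivative. Since $\nabla w_j\cdot\nabla^\perp b=\nabla(w_j-v)\cdot\nabla^\perp b$, formula (2.4) gives

$$\int\sum_j\int_{\gamma_s}(|\partial_\tau w_j|+|w_j-v|)\,\mathrm d\mathcal H^1\mathrm ds\le2\|\nabla b\|\sum_j\|w_j-v\|_{H^1}<\infty.$$

Thus, for $s$ in a set $E$ of full measure, $w_j$ converges uniformly on $\gamma_s$ to a constant $f(s)$, and $v=f(s)$ a.e. on $\gamma_s$.

Apply this first to $v=b$, for which $f(s)=s$ a.e. After discarding a null set of levels, the curves $\gamma_s$ are pairwise disjoint. For $s<s'$, the open null set $D_{s'}\setminus\bar D_s$ is empty, and disjointness gives $\bar D_{s'}\subset D_s$. As in the proof of Urysohn's lemma, $x\mapsto\sup(\{0\}\cup\{s:x\in D_s\})$ is continuous. It equals $b$ a.e. and has the properties in (i).

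Return to a general $v$, and shrink $E$ so that (i) holds on it. Fix $s^*\in E$ and a square of side $\ell$ in $D_{s^*}$. If $s_1<\dots<s_m\le s^*$ lie in $E$, every horizontal ray starting in the square meets $\gamma_{s_m},\dots,\gamma_{s_1}$ in this order. Integrating $|\nabla w_j|$ over these rays and letting $j\to\infty$, we get

$$\ell\sum_i|f(s_{i+1})-f(s_i)|\le\|\nabla v\|_{L^1}.$$

Hence $f$ extends from $E$ to a function of locally bounded variation. By (2.4), at a.e. point $x$ with $\nabla b(x)\neq0$ we have $v(x)=f(b(x))$, and $f$ is differentiable at $b(x)$. Comparing approximate differentials at the density points of this set proves (ii).

For a.e. $s$ we have

$$\max_{\gamma_s}|v_n-f(s)|^2\le\frac1{\mathcal H^1(\gamma_s)}\int_{\gamma_s}|v_n-v|^2\,\mathrm d\mathcal H^1+2\int_{\gamma_s}|v_n-v||\nabla v_n|\,\mathrm d\mathcal H^1.$$

Dominated convergence gives $\|(v_n-v)\nabla b\|\to0$. By (2.4) and the Cauchy–Schwarz inequality, both integrals on the right tend to zero in $L^1(\mathrm ds)$. Along a subsequence they do so for a.e. $s$, which proves (iii). □

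**Lemma 2.6.** *Let $v=\sum_{i=1}^N\sigma_ib_i$ be elementary, and let $w\in H_0^1(\Omega)$ satisfy $\nabla w=\lambda\nabla v$ with $\lambda\ge0$. For each $K>0$ there are nondecreasing $K$-Lipschitz functions $h_i$ with $h_i(0)=0$ such that $w_K=\sum_i\sigma_ih_i(b_i)$ is elementary and*

$$\nabla w_K=\min\{\lambda,K\}\nabla v.$$

*In particular, $w_K\to w$ in $H_0^1(\Omega)$ as $K\to\infty$, and $w=w_K$ if $\lambda\le K$.*

*Proof.* On $\{\nabla b_i\ne0\}$, the vector $\nabla v$ is a nonzero multiple of $\nabla b_i$. Applying Lemma 2.5(ii) to $v$ and to $w$, we find that $\lambda=\lambda_i(b_i)$ a.e. on this set, for a Borel function $\lambda_i\ge0$. Take $h_i'=\min\{\lambda_i,K\}$. The chain rule gives the formula for $\nabla w_K$ and shows that each summand follows $w_K$. Finally, $h_i(b_i)$ is a bump, because its superlevel sets are superlevel sets of $b_i$ and $h_i$ maps null sets to null sets. □

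## 3. Characterization of the attainable temperatures

For $\theta\in\mathcal T$, let $\mathcal Z(\theta)$ be the convex cone of functions in $H_0^1(\Omega)\cap C_0(\Omega)$ that follow $\theta$.

### 3.1. The heat balance on isotherms

The level curves of a signed bump that follows $\theta$ serve as the closed isotherms of $\theta$.

**Lemma 3.1.** *Let $\theta\in\mathcal R(\vartheta)$, and let $\sigma b$ be a signed bump that follows $\theta$. Then*

$$\kappa\int_{\gamma_s}|\nabla\theta|\,\mathrm d\mathcal H^1\le\sigma\,\vartheta(D_s)\qquad\text{for a.e. }s\in(0,\|b\|_\infty).\tag{3.1}$$

*Proof.* Changing the signs of $\theta$ and $\vartheta$ if necessary, assume $\sigma=1$. Take a regularization $\vartheta_n$. By Lemma 2.1, there are $\boldsymbol u_n\in\mathcal V$ such that $\theta_n=S_{\boldsymbol u_n}\vartheta_n\to\theta$ in $L^2(\Omega)$.

Fix $k\in\mathbb N$. By (2.2), Lemma 2.5 applies to $v=T_k\theta$ and $v_n=T_k\theta_n$. Since $\theta$ is finite a.e. and $k$ is arbitrary, it suffices to prove (3.1) for a.e. $s$ with $|f(s)|<k$. For a.e. such $s$, the vector $\nabla v=\nabla\theta$ is a positive multiple of $\nabla b$ a.e. on $\gamma_s$, so $f'(s)>0$. With $\Phi(s)=\int_{\gamma_s}|\nabla v|\,\mathrm d\mathcal H^1$, formula (2.4) gives

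$$\int_I|f'|\Phi\,\mathrm ds=\int_{\{b\in I,\ \nabla b\ne0\}}|\nabla v|^2\,\mathrm dx\tag{3.2}$$

for every interval $I$. In particular, $|f'|\Phi$ is integrable.

We consider only levels $s$ at which the conclusions of Lemma 2.5 hold and $|\vartheta|(\{b=s\})=0$. Fix such a level with $|f(s)|<k$ and $f'(s)>0$ that is also a Lebesgue point of $|f'|\Phi$. Let $s'>s$ be so close to $s$ that $f(s)<f(s')<k$. Put $d=f(s')-f(s)$ and $R=D_s\setminus\bar D_{s'}$. For $0<\varepsilon<d/2$, define

$$h(t)=\min\{(t-f(s)-\varepsilon)_+,\,d-2\varepsilon\},\qquad \eta_n=\begin{cases}0&\text{outside }D_s,\\ h(v_n)&\text{in }R,\\ d-2\varepsilon&\text{in }\bar D_{s'}.\end{cases}$$

By the uniform convergence on $\gamma_s$ and $\gamma_{s'}$, the function $\eta_n$ is Lipschitz for large $n$. Almost everywhere on $\{\nabla\eta_n\ne0\}$ we have $\theta_n=\eta_n+f(s)+\varepsilon$ and $\nabla\theta_n=\nabla\eta_n$. Therefore

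$$\int_\Omega\eta_n\,\boldsymbol u_n\cdot\nabla\theta_n\,\mathrm dx=-\int_\Omega(\eta_n+f(s)+\varepsilon)\,\boldsymbol u_n\cdot\nabla\eta_n\,\mathrm dx=0,$$

and testing the equation for $\theta_n$ with $\eta_n$ yields

$$\kappa\int_R|\nabla h(v_n)|^2\,\mathrm dx\le(d-2\varepsilon)\,[\vartheta_n^+(D_s)-\vartheta_n^-(D_{s'})].$$

Let $n\to\infty$, using weak lower semicontinuity on the left and $|\vartheta|(\gamma_s\cup\gamma_{s'})=0$ on the right. Then let $\varepsilon\to0$. We obtain

$$\kappa\int_{R\cap\{f(s)<v<f(s')\}}|\nabla v|^2\,\mathrm dx\le d\,[\vartheta^+(D_s)-\vartheta^-(D_{s'})].\tag{3.3}$$

Fix $\rho\in(0,1)$. Since $f'(s)>0$, for $s'$ close to $s$ we have $f(s)<f<f(s')$ on $I=(s,s+\rho(s'-s))$. By (3.2), the left side of (3.3) is at least $\kappa\int_I|f'|\Phi$. Dividing by $s'-s$ and letting $s'\downarrow s$ gives

$$\rho\kappa f'(s)\Phi(s)\le f'(s)\vartheta(D_s).$$

Cancel $f'(s)$ and let $\rho\to1$. □

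### 3.2. Construction of the flows

Let $\vartheta\in L^2(\Omega)$. For a bounded measurable matrix field $A$ with $A\xi\cdot\xi\ge\kappa|\xi|^2$, denote by $\theta_A\in H_0^1(\Omega)$ the solution of $-\operatorname{div}(A\nabla\theta_A)=\vartheta$.

**Lemma 3.2.** *If $A=(\kappa+a)\mathrm{Id}+\psi\Lambda$ with $a,\psi\in L^\infty(\Omega)$ and $a\ge0$, then $\theta_A\in\mathcal R(\vartheta)$.*

*Proof.* The class $\mathcal A$ of fields with $\theta_A\in\mathcal R(\vartheta)$ is closed under H-convergence [12], and in particular under bounded a.e. convergence. Since $-\operatorname{div}(\psi\nabla^\perp\theta)=\nabla^\perp\psi\cdot\nabla\theta$, it contains $\kappa\,\mathrm{Id}+\psi\Lambda$ for $\psi\in C_c^\infty(\Omega)$, and hence for all $\psi\in L^\infty(\Omega)$.

For fields depending only on $x_1$, H-convergence is equivalent to the weak* convergence of

$$\frac1{A_{11}},\qquad \frac{A_{12}}{A_{11}},\qquad \frac{A_{21}}{A_{11}},\qquad A_{22}-\frac{A_{21}A_{12}}{A_{11}}$$

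to the corresponding expressions of the limit [12]. Thus, for constants $d_1,d_2\ge\kappa$ and $\psi,c\in\mathbb R$,

$$\operatorname{diag}(d_1,d_2)+(\psi+c\operatorname{sgn}\sin nx_1)\Lambda\ \xrightarrow{\ H\ }\ \operatorname{diag}(d_1,d_2+c^2/d_1)+\psi\Lambda.$$

H-convergence is local, so this remains true for coefficients that are constant on the cells of a rectangular grid. It follows that $\operatorname{diag}(\kappa,\kappa+a)+\psi\Lambda\in\mathcal A$ for all such piecewise constant $a\ge0$ and $\psi$. A second lamination, now in $x_2$, gives $(\kappa+a)\mathrm{Id}+\psi\Lambda\in\mathcal A$. General $a$ and $\psi$ are bounded a.e. limits of piecewise constant ones. □

**Lemma 3.3.** *Let $\vartheta\in L^2(\Omega)$ and $\theta\in H_0^1(\Omega)$. Suppose that $\kappa\int_\Omega\nabla\theta\cdot\nabla\zeta\,\mathrm dx\le\int_\Omega\zeta\vartheta\,\mathrm dx$ for every $\zeta\in H_0^1(\Omega)$ that follows $\theta$. Then $\theta\in\mathcal R(\vartheta)$.*

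*Proof.* Let $\mathcal W$ be the convex cone of fields $W\in\boldsymbol L^2(\Omega)$ with $W\cdot\nabla\theta\ge0$ a.e. We claim that $\vartheta+\kappa\Delta\theta$ lies in the closure of $-\operatorname{div}\mathcal W$ in $H^{-1}(\Omega)$. Otherwise, the Hahn–Banach theorem gives $\zeta\in H_0^1(\Omega)$ with

$$\int_\Omega\zeta\vartheta\,\mathrm dx<\kappa\int_\Omega\nabla\theta\cdot\nabla\zeta\,\mathrm dx,\qquad\int_\Omega W\cdot\nabla\zeta\,\mathrm dx\ge0\quad\forall W\in\mathcal W.$$

Let $\lambda\nabla\theta$ be the pointwise projection of $\nabla\zeta$ onto $[0,\infty)\nabla\theta$. The field $W=\lambda\nabla\theta-\nabla\zeta$ belongs to $\mathcal W$ and satisfies $W\cdot\nabla\zeta=-|W|^2$. Hence $W=0$ and $\zeta$ follows $\theta$, contrary to the hypothesis.

Given $\varepsilon>0$, choose $W\in\mathcal W$ such that $r=\vartheta+\operatorname{div}(\kappa\nabla\theta+W)$ satisfies $|\langle r,\phi\rangle|\le\varepsilon\|\nabla\phi\|$ for all $\phi\in H_0^1(\Omega)$. For $N>0$, put $Z=\{\nabla\theta=0\}$ and $Y_N=\{|W|>N|\nabla\theta|>0\}$. Set $(a,\psi)=(N,0)$ on $Z$, $(a,\psi)=(0,0)$ on $Y_N$, and elsewhere

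$$a=\frac{W\cdot\nabla\theta}{|\nabla\theta|^2},\qquad\psi=\frac{W\cdot\nabla^\perp\theta}{|\nabla\theta|^2}.$$

The field $A$ of Lemma 3.2 then satisfies $\kappa\nabla\theta+W-A\nabla\theta=W\chi_{Z\cup Y_N}$. For $e=\theta_A-\theta$, we get

$$\int_\Omega(\kappa+a)|\nabla e|^2\,\mathrm dx=\langle r,e\rangle+\int_{Z\cup Y_N}W\cdot\nabla e\,\mathrm dx.$$

Young's inequality on $Z$ gives

$$\kappa\|\nabla e\|^2\le(\varepsilon+\|W\chi_{Y_N}\|)\|\nabla e\|+\frac{\|W\|^2}{4N}.$$

Thus $\limsup_{N\to\infty}\|\nabla e\|\le\varepsilon/\kappa$. Since $\theta_A\in\mathcal R(\vartheta)$ and $\varepsilon$ is arbitrary, the lemma follows. □

We can now prove the main result. By Corollary 2.2, it describes the closure of the temperatures of (1.2) when $\omega_{\rm f}=\Omega$.

**Theorem 3.4.** *For $\vartheta\in M(\Omega)$ and $\theta\in L^2(\Omega)$, the following are equivalent.*

*(i) $\theta\in\mathcal R(\vartheta)$.*

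*(ii) $\theta\in\mathcal T$, and (3.1) holds for every signed bump that follows $\theta$.*

*(iii) $\theta\in\mathcal T$, and*

$$\kappa\int_\Omega\nabla\theta\cdot\nabla\zeta\,\mathrm dx\le\int_\Omega\zeta\,\mathrm d\vartheta\qquad\forall\zeta\in\mathcal Z(\theta).\tag{3.4}$$

*Proof.* Lemmas 2.1 and 3.1 show that (i) implies (ii).

Assume (ii). Integrating (3.1) in $s$ gives (3.4) for signed bumps, and hence for all elementary functions that follow $\theta$. Let $\zeta\in\mathcal Z(\theta)$ and $\varepsilon>0$. Write $\zeta=\sum_j\zeta^j$, where the $\zeta^j$ are the finitely many nonzero slices $\pm\min\{(\pm\zeta-l\varepsilon)_+,\varepsilon\}$, $l=0,1,\dots$.

Apply Lemma 2.4 to $\zeta^j$ and truncate the approximants by $T_\varepsilon$. The resulting functions $w_N^j$ are elementary by Lemma 2.6. They follow $\zeta^j$ and converge to it in $H_0^1(\Omega)$. In particular, (3.4) holds for $w_N=\sum_jw_N^j$.

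Each point $x\in\Omega$ is the centre of a disc on which all but at most two of the slices are constant. If $\zeta^j$ is constant on this disc, so is $w_N^j$, and therefore $w_N^j(x)\to\zeta^j(x)$. Consequently the uniformly bounded sequence $w_N$ satisfies $\limsup_N|w_N-\zeta|\le4\varepsilon$ at every point. Pass to a subsequence whose gradients converge a.e. Since $\nabla\theta\cdot\nabla w_N\ge0$, Fatou's lemma on both sides gives

$$\kappa\int_\Omega\nabla\theta\cdot\nabla\zeta\,\mathrm dx\le\int_\Omega\zeta\,\mathrm d\vartheta+4\varepsilon\|\vartheta\|_M.$$

This proves (iii).

Assume (iii). If $v\in H^1_0(\Omega)$ and $\nabla v=a\nabla\theta$ with $0\le a\le1$, then $v$ also satisfies (iii). Since $\mathcal R(\vartheta)$ is closed, truncation and Lemma 2.4 reduce the proof of (i) to elementary $\theta$. Consider the set of flattenings

$$\mathcal C=\{w\in H_0^1(\Omega):\nabla w=a\nabla\theta\text{ for some measurable }a\text{ with }0\le a\le1\}.$$

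It is closed and convex in $H_0^1(\Omega)$. By Lemma 2.6, it consists of elementary functions and is relatively compact in $C_0(\Omega)$. Take a regularization $\vartheta_n$, and let $\theta_n$ minimize $\frac\kappa2\|\nabla w\|^2-\int_\Omega w\vartheta_n\,\mathrm dx$ over $\mathcal C$. Then

$$\kappa\int_\Omega\nabla\theta_n\cdot\nabla(w-\theta_n)\,\mathrm dx\ge\int_\Omega(w-\theta_n)\vartheta_n\,\mathrm dx\qquad\forall w\in\mathcal C.\tag{3.5}$$

If $\zeta\in H_0^1(\Omega)$ and $\nabla\zeta=\lambda\nabla\theta_n$ with $0\le\lambda\le K$, we may take $w=\theta_n-\zeta/K$. This gives the inequality required in Lemma 3.3 for the pair $(\theta_n,\vartheta_n)$ and this $\zeta$. Lemma 2.6 removes the bound on $\lambda$. Hence $\theta_n\in\mathcal R(\vartheta_n)$.

Finally, $\theta-\theta_n\in\mathcal C\subset\mathcal Z(\theta)$. Combining (3.4) for this function with (3.5) for $w=\theta$, we find

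$$\kappa\|\nabla(\theta-\theta_n)\|^2\le\sup_{w\in\mathcal C}\int_\Omega w\,\mathrm d(\vartheta-\vartheta_n).$$

The right side tends to zero by the compactness of $\mathcal C$. Lemma 2.1(i) now gives $\theta\in\mathcal R(\vartheta)$. □

**Corollary 3.5.** *Let $\theta\in C^2(\bar\Omega)$ vanish on $\Gamma$. Then $\theta\in\mathcal R(\vartheta)$ if and only if, for a.e. $t$, every component $\gamma$ of $\{\theta=t\}$ satisfies*

$$\kappa\int_\gamma|\nabla\theta|\,\mathrm d\mathcal H^1\le\sigma_\gamma\,\vartheta(\operatorname{int}\gamma).$$

*Proof.* By Sard's theorem, only nonzero regular values matter. A component $\gamma$ at such a value has a neighbourhood foliated by nested isotherms. These are the level curves of a bump $b$ with $\sigma_\gamma\nabla b=\nabla\theta$ in that neighbourhood and $\nabla b=0$ elsewhere. Countably many such neighbourhoods cover all these components, so (3.1) gives necessity.

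Conversely, let $\mathcal N$ be the null set consisting of $0$, the critical values and the exceptional levels, and let $\sigma b$ follow $\theta$. Then $\nabla\theta$, and hence $\nabla b$, vanishes a.e. on $\theta^{-1}(\mathcal N)$. By (2.4) and Lemma 2.5(ii), almost every $\gamma_s$ lies in a level set $\{\theta=t\}$ with $t\notin\mathcal N$. It is therefore a component of that set, and its sign is $\sigma$. Thus (3.1) holds. □

**Remark 3.6.** Let $\theta\ge0$ be as in Corollary 3.5, with its global maximum at $x$ and a nondegenerate local maximum elsewhere. Scale it so that $\kappa\|\Delta\theta\|_{L^1}\le1$. Then $\kappa\int_{\{\theta=t\}}|\nabla\theta|\,\mathrm d\mathcal H^1\le\delta_x(\{\theta>t\})$ for a.e. $t>0$. Nevertheless $\theta\notin\mathcal R(\delta_x)$, because the isotherms near the second maximum enclose no source.

### 3.3. A sharp pointwise bound

For $\boldsymbol u\in\mathcal V$, put $G_{\boldsymbol u}(x,y)=\kappa(S_{\boldsymbol u}\delta_x)(y)$. Then $G=G_{\boldsymbol0}$ is the Green function of $-\Delta$.

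The Grötzsch modulus $\mathsf m(r)$, $0<r<1$, is defined by requiring that the unit disc slit along $[0,r]$ be conformally equivalent to $\{1<|z|<e^{\mathsf m(r)}\}$. By Grötzsch's theorem, every arc in the disc that joins $0$ to $r$ has capacity at least $2\pi/\mathsf m(r)$ relative to the disc, with equality for the segment. Moreover,

$$\mathsf m(r)<\log(4/r),\qquad \mathsf m(r)-\log(4/r)\to0\quad\text{as }r\to0.\tag{3.6}$$

These facts can be found in Chapter II of [10].

**Theorem 3.7.** *For distinct $x,y\in\Omega$,*

$$\sup_{\boldsymbol u\in\mathcal V}G_{\boldsymbol u}(x,y)=\frac1{2\pi}\,\mathsf m\big(e^{-2\pi G(x,y)}\big).\tag{3.7}$$

*Consequently, every $\theta\in\mathcal R(\vartheta)$, and in particular the temperature of every weak solution of (1.2), satisfies*

$$\theta\le S_{\boldsymbol0}\vartheta^++\frac{\log2}{\pi\kappa}\|\vartheta^+\|_M\quad\text{a.e. in }\Omega.\tag{3.8}$$

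*If $\omega_{\rm f}=\Omega$ and $\omega_{\rm t}\neq\emptyset$, the constant cannot be reduced for the solutions of (1.2).*

*Proof.* Put $r=e^{-2\pi G(x,y)}$, and denote the right side of (3.7) by $G^*$. Some conformal map of $\Omega$ onto the unit disc sends $x$ to $0$ and $y$ to $r$. Hence every arc joining $x$ to $y$ in $\Omega$ has capacity at least $1/G^*$.

Let $\boldsymbol u\in\mathcal V$ and $\theta=S_{\boldsymbol u}\delta_x$. This function is positive in $\Omega$, belongs to $C^1(\bar\Omega\setminus\{x\})$ and tends to infinity at $x$. For $0<t<\theta(y)$, the maximum principle shows that the component of $\{\theta>t\}$ containing $y$ also contains $x$. Thus $t^{-1}T_t\theta$ equals $1$ on an arc from $x$ to $y$, and (2.2) gives

$$\frac1{G^*}\le\frac{\|\nabla T_t\theta\|^2}{t^2}\le\frac1{\kappa t}.$$

Therefore $G_{\boldsymbol u}(x,y)\le G^*$.

For the reverse inequality, let $w$ be the capacitary potential of the preimage of $[0,r]$, and put $\theta^*=G^*w/\kappa$. The level sets $\{\theta^*=s\}$, $0<s<G^*/\kappa$, are smooth Jordan curves that enclose $x$ and $y$. On each of them $\kappa\int|\nabla\theta^*|\,\mathrm d\mathcal H^1=1$. By Lemma 2.5(ii), almost every level curve of a signed bump that follows $\theta^*$ is one of these curves, with sign $1$. Theorem 3.4 gives $\theta^*\in\mathcal R(\delta_x)$.

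Choose $\boldsymbol u_n\in\mathcal V$ with $\theta_n=S_{\boldsymbol u_n}\delta_x\to\theta^*$. Apply Lemma 2.5(iii) with $b=v=\theta^*$ and $v_n=T_k\theta_n$, where $k>G^*/\kappa$. Along a subsequence, $\theta_n\to s$ uniformly on $\{\theta^*=s\}$ for a.e. $s$. The minimum principle yields $\liminf_n\theta_n(y)\ge s$. Letting $s\uparrow G^*/\kappa$ proves (3.7).

By (3.6) and (3.7), we have $0\le G_{\boldsymbol u}\le G+(\log2)/\pi$. Integrating against $\vartheta$ and passing to $L^2$-limits gives (3.8). Sharpness follows by taking $\vartheta=\delta_x$ and $y$ close to $x$, in view of (3.6) and (2.3). □

## 4. Analysis of the optimal control problem

In this section $\omega_{\rm f}=\Omega$. For a nonempty relatively closed set $\omega\subset\Omega$, define the *least heating*

$$Q_\omega(\theta)=\inf\{\|\vartheta\|_M:\vartheta\in M(\omega),\ \theta\in\mathcal R(\vartheta)\}\in[0,\infty].$$

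By Lemma 2.1 and weak* compactness, the infimum is attained when it is finite, and $Q_\omega$ is lower semicontinuous on $L^2(\Omega)$. It is infinite outside $\mathcal T$.

### 4.1. The least heating

**Theorem 4.1.** *For every $\theta\in\mathcal T$,*

$$Q_\omega(\theta)=\sup\Big\{\kappa\int_\Omega\nabla\theta\cdot\nabla\zeta\,\mathrm dx:\ \zeta\in\mathcal Z(\theta),\ |\zeta|\le1\text{ on }\omega\Big\}.$$

*Proof.* Denote the quantity being maximized by $\ell(\zeta)$ and the supremum by $m$. Inequality (3.4) gives $m\le Q_\omega(\theta)$.

Suppose that $m<\infty$. On the cone $\mathcal Z(\theta)$, the functional $\ell$ is additive and positively homogeneous, and $\ell(\zeta)\le m\sup_\omega|\zeta|$. Hence

$$\mathsf p(\phi)=\inf_{\zeta\in\mathcal Z(\theta)}\Big\{m\sup_\omega|\phi+\zeta|-\ell(\zeta)\Big\}$$

is sublinear on $C_0(\omega)$ and satisfies $|\mathsf p(\phi)|\le m\sup_\omega|\phi|$. By the Hahn–Banach theorem, there is $\vartheta\in M(\omega)$ dominated by $\mathsf p$. Then $\|\vartheta\|_M\le m$, and $-\int\zeta\,\mathrm d\vartheta\le\mathsf p(-\zeta)\le-\ell(\zeta)$ for all $\zeta\in\mathcal Z(\theta)$. Theorem 3.4 gives $\theta\in\mathcal R(\vartheta)$. □

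Let $\theta\in C^2(\bar\Omega)$. Consider open sets $U\Subset\Omega$ of class $C^1$ such that $\theta$ is constant on each component of $\partial U$, where the constants may differ. Call $U$ *warm* if the outer normal derivative of $\theta$ is negative on all of $\partial U$, and *cold* if it is positive on all of $\partial U$. The empty set is allowed in both cases. Put

$$H_+(\theta)=\sup_{U\text{ warm}}\kappa\int_{\partial U}|\nabla\theta|\,\mathrm d\mathcal H^1,\qquad H_-(\theta)=\sup_{U\text{ cold}}\kappa\int_{\partial U}|\nabla\theta|\,\mathrm d\mathcal H^1.$$

By the divergence theorem, $H_+(\theta)+H_-(\theta)\le\kappa\|\Delta\theta\|_{L^1}$. The right side is the heating needed in a fluid at rest.

**Theorem 4.2.** *Let $\theta\in C^2(\bar\Omega)$ vanish on $\Gamma$ and have a finite set $\Sigma$ of critical points in $\Omega$. If $\Sigma\subset\omega$, then*

$$Q_\omega(\theta)=H_+(\theta)+H_-(\theta),$$

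*and the least heating is achieved by a linear combination of Dirac measures at the points of $\Sigma$.*

*Proof.* Let $\theta\in\mathcal R(\vartheta)$ and let $U$ be warm. A component of $\partial U$ on which $\theta=t$ has an inner collar foliated by the isotherms with $t<\theta<t+\varepsilon$. Define $\zeta=(\theta-t)/\varepsilon$ on these collars, $\zeta=1$ in the rest of $U$, and $\zeta=0$ outside $U$. Then $\zeta\in\mathcal Z(\theta)$ and $0\le\zeta\le1$. Letting $\varepsilon\to0$ in (3.4) gives $\kappa\int_{\partial U}|\nabla\theta|\,\mathrm d\mathcal H^1\le\|\vartheta^+\|_M$. The same argument bounds $H_-(\theta)$ by $\|\vartheta^-\|_M$. Thus

$$H_+(\theta)+H_-(\theta)\le Q_\omega(\theta)\le Q_\Sigma(\theta).$$

Now let $\zeta\in\mathcal Z(\theta)$ satisfy $|\zeta|\le1$ on $\Sigma$. Near a point of $\Omega\setminus\Sigma$, we may use $\theta$ as one of two local coordinates, and $\zeta$ is a continuous nondecreasing function of this coordinate alone. If $\max\zeta>0$, choose among the maximum points of $\zeta$ one where $\theta$ is largest. By the local description, this point belongs to $\Sigma$. The minimum is treated in the same way, so $|\zeta|\le1$ in $\Omega$.

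All but countably many $s$ satisfy $s\notin\{0\}\cup\zeta(\Sigma)$ and $|\{\zeta=s\}|=0$. For these $s$, the compact set $\{\zeta=s\}$ is locally a regular arc of an isotherm, with $\zeta>s$ exactly on its warmer side. Hence $\{\zeta>s\}$ is warm if $s>0$, and $\{\zeta<s\}$ is cold if $s<0$. The coarea formula gives

$$\kappa\int_\Omega\nabla\theta\cdot\nabla\zeta\,\mathrm dx=\int_{-1}^1\kappa\int_{\{\zeta=s\}}|\nabla\theta|\,\mathrm d\mathcal H^1\mathrm ds\le H_+(\theta)+H_-(\theta).$$

By Theorem 4.1, $Q_\Sigma(\theta)\le H_+(\theta)+H_-(\theta)$, and this completes the proof. □

For example, let $\theta\in C^2(\bar\Omega)$ be radial on the unit disc, with $\theta(1)=0$ and $\theta'<0$ on $(0,1)$. A fluid at rest requires heating equal to the total variation of $2\pi\kappa r|\theta'(r)|$ on $[0,1]$. With stirring, the least heating is the maximum of this function, and it can be supplied at the centre. The ratio of the two can be arbitrarily large.

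**Corollary 4.3.** *Let $\omega_{\rm f}=\Omega$. The temperatures of the weak solutions of (1.2), as both controls vary, are dense in $L^2(\Omega)$ if and only if $\omega_{\rm t}$ contains at least two points.*

*Proof.* If $\omega_{\rm t}$ has at most one point, every temperature has constant sign.

Let $\omega\subset\omega_{\rm t}$ consist of two points, let $\phi\in C(\bar\Omega)$ satisfy $|\phi|<K$, and let $\varepsilon>0$. On the closed unit disc, choose $c>0$ so that $\theta_*(y)=cy_1(1-|y|^2)$ has range $[-K,K]$. This function has exactly two interior critical points. Cover $\Omega$, up to a set of measure $\varepsilon$, by finitely many disjoint closed discs $B_j\subset\Omega\setminus\omega$ with centres $x^j$, on each of which $\phi$ oscillates by less than $\varepsilon$.

There is a $C^2$ diffeomorphism $\Psi$ of $\bar\Omega$ onto the closed unit disc that maps $\omega$ onto the two critical points and each $B_j$ into the open set $\{|\theta_*-\phi(x^j)|<\varepsilon\}$. Indeed, compactly supported diffeomorphisms of a connected surface act transitively on finite tuples of distinct points. We can therefore prescribe the images of $\omega$ and of the centres, and then precompose with radial contractions of the $B_j$ supported in slightly larger disjoint discs.

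Theorem 4.2 gives $Q_\omega(\theta_*\circ\Psi)<\infty$, so $\theta_*\circ\Psi$ is a limit of temperatures by Corollary 2.2. Since $\|\theta_*\circ\Psi-\phi\|^2\le4\varepsilon^2|\Omega|+4K^2\varepsilon$, density follows. □

### 4.2. Large target temperatures

For $L>0$, let $J_L$ be the functional (1.3) with $(\theta_d,\beta)$ replaced by $(L\theta_d,L\beta)$, all other data being fixed. For a fluid at rest, this scaling simply multiplies the optimal temperature and heat source by $L$. For the system (1.2), the limit is governed by

$$j_\infty(\theta)=\tfrac12\|\theta-\theta_d\|^2+\beta Q_{\omega_{\rm t}}(\theta).$$

Since $\alpha,\beta>0$, Theorem 3.1 of [13] provides a global minimizer $(\boldsymbol u_L,\theta_L,\boldsymbol\mu_L,\vartheta_L)$ of $J_L$ subject to (1.2).

**Theorem 4.4.** *Let $\omega_{\rm f}=\Omega$ and $\omega_{\rm t}\ne\emptyset$. Then $j_\infty$ attains its minimum on $L^2(\Omega)$, and*

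$$\lim_{L\to\infty}L^{-2}\min J_L=\min j_\infty.$$

*Every sequence of global minimizers with $L\to\infty$ has a subsequence along which $\theta_L/L\to\bar\theta$ in $L^2(\Omega)$ and $\vartheta_L/L\overset*\rightharpoonup\bar\vartheta$. The limit $\bar\theta$ minimizes $j_\infty$ and belongs to $\mathcal R(\bar\vartheta)$, and*

$$\lim L^{-1}\|\vartheta_L\|_M=\|\bar\vartheta\|_M=Q_{\omega_{\rm t}}(\bar\theta).$$

*Proof.* Fix $\boldsymbol u\in\mathcal V$ and $\vartheta\in M(\omega_{\rm t})$. By (2.3), the state $(\boldsymbol u,LS_{\boldsymbol u}\vartheta)$ is produced by the heat source $L\vartheta$ and a force of norm $O(L)$. Therefore

$$\limsup_{L\to\infty}L^{-2}\min J_L\le\tfrac12\|S_{\boldsymbol u}\vartheta-\theta_d\|^2+\beta\|\vartheta\|_M.$$

The infimum of the right side over $\boldsymbol u$ and $\vartheta$ is $\inf j_\infty$.

In particular, $\vartheta_L/L$ is bounded, and a subsequence converges weakly* to some $\bar\vartheta\in M(\omega_{\rm t})$. Since $\theta_L/L=S_{\boldsymbol u_L}(\vartheta_L/L)$, Lemma 2.1 gives a further subsequence with $\theta_L/L\to\bar\theta\in\mathcal R(\bar\vartheta)$. We may also assume that $L^{-1}\|\vartheta_L\|_M\to m$. Then $Q_{\omega_{\rm t}}(\bar\theta)\le\|\bar\vartheta\|_M\le m$, and along this subsequence

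$$\inf j_\infty\le j_\infty(\bar\theta)\le\tfrac12\|\bar\theta-\theta_d\|^2+\beta m\le\liminf L^{-2}\min J_L\le\inf j_\infty.$$

All these inequalities are therefore equalities. As the original sequence was arbitrary, the theorem follows. □
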